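# On Finite-Sample Sufficiency of the Two-Stage Approach: How Many Quantiles Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-Stage (TS) estimator compresses $N$ observations into $n$ sample quantiles and learns from simulations a map from these quantiles to the parameter. We determine how many quantiles are needed, and which ones, for the compression to preserve the entire posterior distribution. For monotone likelihood ratio models and log-concave location–scale models, the optimal worst-case loss in total variation is of order $\sqrt{\log N/n}$. For log-concave models with any number of parameters it is of order $N^{1/3}/n$. For unimodal models, even $N/2$ quantiles do not suffice. The upper bounds hold for every prior and every $N$, with universal constants, and require no smoothness in the parameter and no identifiability. For log-concave location models and priors, we also show that a linear TS estimator trained on $O(\log N)$ simulated records attains the Bayes risk up to a universal factor.

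*Keywords:* Parameter estimation, Simulation-driven estimators, Order statistics, Approximate sufficiency, Statistical decision theory.

## 1 Introduction

The Two-Stage (TS) approach of Garatti and Bittanti [5] turns a simulator into an estimator. Its first stage reduces each simulated record to a few numbers, and its second stage regresses the parameter on those numbers. Lakshminarayanan and Rojas [8] studied the case of a fixed number of equally spaced sample quantiles. They obtained consistency and asymptotic normality when the parameter is exactly linear in given features of the population quantiles. They left open both finite-sample guarantees and the design of a statistically efficient first stage. No second stage can recover information that the first has discarded, so the design question decides whether TS can compete with estimators that see all the data.

Several partial answers are available. Optimal quantile levels for a given smooth model, as $N\to\infty$, go back to Ogawa [13]. Weiss [18] and Reiss [16, Ch. 10] showed that sparse order statistics are approximately sufficient for families of smooth densities. Janssen and Reiss [6] treated the extremes in Weibull-type location models, and Carter [2] treated bin counts for Hölder classes. For two known distributions, logarithmically many likelihood-ratio thresholds preserve the Hellinger distance up to a constant [15]. More recently, [4] compared the information in different order statistics, and [19] showed that $2d+1$ random features give posterior consistency in analytic models with $d$ parameters.

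These results are tied to a particular model or to smoothness conditions, or they concern weaker properties than sufficiency. To our knowledge, none gives one small set of quantiles that is nearly sufficient for regular and irregular models alike. Our main contributions are:

- We construct $O(\varepsilon^{-2}\log N)$ ranks that preserve the posterior to within $\varepsilon$ for every monotone likelihood ratio model and every log-concave location–scale model.
- We construct $O(\varepsilon^{-1}N^{1/3})$ ranks that do the same for every model with log-concave densities, whatever its dimension.
- We prove that both orders are optimal, in $N$ and in $\varepsilon$, and that no such result holds for unimodal densities.
- We prove a risk bound for the trained TS estimator in location models that involves no limit in either the record length or the number of simulations.

Section 2 defines the information loss of a first stage. Section 3 contains the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendix.

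**Notation.** The letters $C,c$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$. The affinity of two densities is $\int\sqrt{fg}$, and $H^2=1-\int\sqrt{fg}$. The oscillation of a function on a set is its supremum minus its infimum. Throughout, $N\ge2$ and $M=N+1$.

### 1.1 Motivation

Let $y_t=\theta+e_t$. If the noise is exponential, all the information is in the smallest observation. If it is Laplace, the median is asymptotically efficient. If it is Rayleigh, the information is spread evenly over the scales $1,2,4,8,\dots$ of ranks. The user of a black-box simulator does not know which case applies, so a first stage should handle all of them at once.

## 2 Overview of the TS Estimator

### 2.1 Problem setup

A model $\mathcal M=\{f_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^d$, is a jointly measurable family of densities on $\mathbb R$. The parameter has a prior $\pi$. As in [8], the entries of $\boldsymbol y=(y_1,\dots,y_N)^\top$ are i.i.d. with density $f_\theta$, given $\theta$.

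A *design* is a set of ranks $R\subseteq\{1,\dots,N\}$. The first stage reports the corresponding order statistics,
$$\boldsymbol S=(y_{(r)})_{r\in R}.$$
The second stage is fitted to $m$ independent simulated copies of $(\theta,\boldsymbol S)$. Suppose that $\mathbb E\|\theta\|^2<\infty$ and that the regression method is universally consistent, as nearest-neighbour regression is. Then, for fixed $N$, the TS estimator converges in mean square to $\mathbb E[\theta\mid\boldsymbol S]$ as $m\to\infty$.

### 2.2 Information loss of the first stage

Let $\pi_{\boldsymbol y}$ and $\pi_{\boldsymbol S}$ be the posteriors given $\boldsymbol y$ and given $\boldsymbol S$.

**Definition 1 (Information loss).**
$$\Delta(R,\mathcal M)=\sup_\pi\ \mathbb E\,\mathrm{TV}(\pi_{\boldsymbol y},\pi_{\boldsymbol S}).$$

This is a Bayesian form of Le Cam's insufficiency [9]. It controls the price of compression in every decision problem.

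**Proposition 1.** *Fix a prior and write $\Delta=\Delta(R,\mathcal M)$.*

*(a) For every loss $\mathcal L$ with values in $[0,1]$,*
$$\inf_g\mathbb E\,\mathcal L(\theta,g(\boldsymbol S))\le\inf_T\mathbb E\,\mathcal L(\theta,T(\boldsymbol y))+\Delta .$$

*(b) If $\mathbb E\|\theta\|^4<\infty$, the error $\boldsymbol e=\theta-\mathbb E[\theta\mid\boldsymbol S]$ satisfies*
$$\mathbb E\|\boldsymbol e\|^2\le\inf_T\mathbb E\|\theta-T(\boldsymbol y)\|^2+4\big(\Delta\,\mathbb E\|\boldsymbol e\|^4\big)^{1/2}.$$

*Proof.* See Appendix A.2. ∎

**Remark 1.** Part (a) applies to the loss $\mathbb 1\{\|\hat\theta-\theta\|>r\}$ for every $r$. Any accuracy attainable from the full record is therefore attainable from $\boldsymbol S$, with confidence reduced by at most $\Delta$, whatever the rate of convergence. By (b), the fraction of the mean squared error that is due to compression is at most $4\sqrt{\Delta\cdot\text{kurtosis}}$.

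## 3 Finite-Sample Analysis of the TS Estimator

*First stage of the TS estimator.* We divide the ranks into zones that double in size from each end towards the middle.

**Definition 2 (Zones).** Let $k\ge1$ be an integer with $3k\le M$, and let $J$ be the largest integer with $3\cdot2^Jk\le M$. The *anchors* $a_0<a_1<\dots<a_{p+1}$, where $p=2J+2$, are
$$0,\ k,\ 2k,\ 4k,\dots,2^Jk,\quad M-2^Jk,\dots,M-2k,\ M-k,\ M.$$
Zone $i\in\{0,\dots,p\}$ is the rank interval $[a_i,a_{i+1}]$, of size $\ell_i=a_{i+1}-a_i$. Zones $0$ and $p$ are *outer* and the others are *inner*. To *cut* zone $i$ into $\kappa$ gaps is to report the ranks $a_i+\lfloor j\ell_i/\kappa\rfloor$, $j=0,\dots,\kappa$.

**Definition 3 (Designs).** Both designs below report every rank of the outer zones, except $0$ and $M$.

- The *geometric design* $G_k$ cuts each inner zone into $k$ gaps.
- The *power design* $P_k$, for $k\ge M^{1/3}$, cuts inner zone $i$ into $\lceil k(\ell_i/M)^{1/4}\rceil$ gaps.

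If $3k>M$, both designs report all ranks.

Counting zones gives $|G_k|\le3k\log_2N$, and summing a geometric series gives $|P_k|\le Ck$. Neither design depends on the model or on the prior.

### 3.1 Main assumptions

The following assumptions are alternatives.

**Assumption 1 (Monotone likelihood ratio).** $\Theta\subseteq\mathbb R$, and $f_{\theta'}(x)f_\theta(x')\le f_\theta(x)f_{\theta'}(x')$ whenever $\theta<\theta'$ and $x<x'$.

**Assumption 2 (Location–scale).** $f_\theta$ is the density of $\mu(\theta)+\sigma(\theta)e$, where $\sigma(\theta)>0$ and $e$ has a fixed log-concave density.

**Assumption 3 (Log-concavity).** Every $f_\theta$ is log-concave.

We comment on their scope.

1. Assumption 1 covers natural exponential families, shifts of log-concave densities, the uniform laws on $[0,\theta]$, and the noncentral $t$, $\chi^2$ and $F$ families.
2. In Assumption 2 the maps $\mu$ and $\sigma$ are arbitrary. It covers the signal-to-noise ratio example of [8].
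3. Assumption 3 restricts neither $d$ nor the dependence on $\theta$. It covers the three-parameter Weibull and gamma families with shape at least one.
4. All three allow supports that move with $\theta$, infinite Fisher information, unbounded parameter sets and lack of identifiability.

### 3.2 Sufficiency of logarithmically many quantiles

**Theorem 1.** *Under Assumption 1 or Assumption 2, for all $N$ and $k$,*
$$\Delta(G_k,\mathcal M)\le C/\sqrt k .$$
*Hence $n$ quantiles suffice for a loss of at most $C\sqrt{\log N/n}$.*

*Proof.* See Appendices A.3 and A.4. ∎

The proof regenerates the discarded observations. Filling the gaps between order statistics at random is the method of [16, 18], and doing so under a preliminary estimate is due to Le Cam [9]. The difficulty is to obtain such an estimate from $\boldsymbol S$ alone, without regularity conditions. Under Assumption 1 this takes three steps:

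1. The Bhattacharyya distance is superadditive along the family. This yields a full-data estimator with exponential tails.
2. If two parameter values both roughly fit $\boldsymbol S$, the discarded observations carry only a fraction $O(1/k)$ of the information that separates them.
3. A self-bounding inequality then transfers the accuracy of the full-data estimator to an estimator based on $\boldsymbol S$.

### 3.3 Models with any number of parameters

**Theorem 2.** *Under Assumption 3, for all $N$ and all $k\ge M^{1/3}$,*
$$\Delta(P_k,\mathcal M)\le CN^{1/3}/k .$$
*Hence $n$ quantiles suffice for a loss of at most $CN^{1/3}/n$.*

*Proof.* See Appendix A.5. ∎

Here the regeneration rule does not use the model at all. It brackets the slope of the log-density in each gap between estimates from the left and from the right, in the spirit of Cai and Low's method for convex functions [1].

**Remark 2.** Enlarging a design increases $\Delta$ by at most a factor of two (Lemma 1(iv)). The union of a geometric and a power design therefore satisfies both theorems.

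### 3.4 Optimality of the designs

**Theorem 3.** *There are universal constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $n\ge1$ and $|R|\le n$.*

*(a) If $n\le N^{1/3}$, some model satisfying both Assumptions 1 and 2 has $\Delta(R,\mathcal M)\ge c\min\{1,\sqrt{\log N/n}\}$.*

*(b) If $n\le cN$, some model satisfying Assumption 3 has $\Delta(R,\mathcal M)\ge c\min\{1,N^{1/3}/n\}$.*

*(c) If $n\le N/2$, some model with unimodal densities has $\Delta(R,\mathcal M)\ge c$.*

*Proof.* See Appendix A.6. ∎

In these ranges of $n$, Theorems 1–3 determine the minimax loss up to constants.

| Class of models | Order of $\inf_R\sup_{\mathcal M}\Delta$ | The loss vanishes if and only if |
|---|---|---|
| Assumption 1 or 2 | $\min\{1,\sqrt{\log N/n}\}$ | $n/\log N\to\infty$ |
| Assumption 3 | $\min\{1,N^{1/3}/n\}$ | $n/N^{1/3}\to\infty$ |
| Unimodal | $1$ | never, for $n\le N/2$ |

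**Remark 3 (Equally spaced levels).** The ranks $\lfloor jN/(n+1)\rfloor$ of [8] omit the minimum whenever $n+1\le N/2$. Take $y_t=\theta+e_t$ with standard exponential noise, and the uniform prior on $\{0,1/N\}$. The posterior probability of $1/N$ is $0$ if $y_{(1)}<1/N$, and $e/(1+e)$ otherwise.

Under $\theta=0$, the event $y_{(2)}\in[2/N,3/N]$ has probability at least $c$. On this event, both cases have conditional probability at least $c$ given $y_{(2)},\dots,y_{(N)}$. Thus $\Delta\ge c$. Equal spacing needs of order $N$ quantiles for a class in which the geometric design needs of order $\log N$.

### 3.5 A guarantee for a finite training set

*Second stage of the TS estimator.* We now take the simplest second stage of [8], an affine function fitted by least squares. We apply it to $G_1$, which consists of $p\le2\log_2N$ anchors. For a density $f$ with quantile function $Q$, set
$$v_N=\Big(\sum_{r\in G_1}\frac{M^2f(Q(r/M))^2}{\min(r,M-r)}\Big)^{-1}.$$

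**Theorem 4.** *Let $y_t=\theta+e_t$, where the noise density $f$ and the prior density are log-concave. The full-data Bayes risk satisfies*
$$\mathcal R^*:=\inf_T\mathbb E(T(\boldsymbol y)-\theta)^2\asymp\min\{v_N,\operatorname{Var}\theta\}.$$
*If $0<\delta<1$ and $m\ge C\delta^{-1}\log N$, then with probability at least $1-\delta$ over the training set $\mathcal D_{\rm tr}$,*
$$\mathbb E\big[(\hat\theta_{\rm TS}-\theta)^2\mid\mathcal D_{\rm tr}\big]\le C\,\mathcal R^* .$$

*Proof.* See Appendix A.7. ∎

Linear combinations of order statistics go back to Lloyd [10], and adaptive location estimation up to logarithmic factors is studied in [3]. In Theorem 4 the estimator has access to a simulator, and the loss is a universal constant.

## 4 Illustration of the Results

The quantity $v_N$ plays the role of the Cramér–Rao bound and stays meaningful when the Fisher information is infinite. The table gives the order of the term of a lower rank $r$ in $1/v_N$, and the order that results from summing over $G_1$.

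| Noise | Term of rank $r\le M/3$ | $v_N$ |
|---|---|---|
| Gaussian | $r\log(M/r)$ | $1/N$ |
| Laplace | $r$ | $1/N$ |
| Rayleigh | $N$ | $1/(N\log N)$ |
| Exponential or uniform | $N^2/r$ | $1/N^2$ |

By Theorem 4, one TS procedure attains all these orders without being told the noise law. With a fixed number of equally spaced levels, an affine second stage has mean squared error of order $1/N$ in every row.

## 5 Conclusions

We have determined the order of the information lost by the best quantile compression for three classes of models, and given explicit designs that attain it. Under a monotone likelihood ratio, slightly more than $\log N$ fixed order statistics do the work of a sufficient statistic.

The results concern scalar i.i.d. observations, and the constants have not been optimized. Theorems 1 and 2 describe what an unrestricted second stage can achieve. Our guarantee for a finite training set covers location models only, and holds up to a constant factor. Dependent data remain open.

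## A Appendix: Proofs of Technical Results

### A.1 Preliminaries

Write $Y_r=y_{(r)}$ and $U_r=F(Y_r)$, where $F$ is the true distribution function. Put $Y_0=-\infty$, $Y_M=\infty$, $U_0=0$ and $U_M=1$. A *gap* is the interval between consecutive reported order statistics, including $Y_0$ and $Y_M$. Its *rank length* is the difference of their ranks. We use four standard facts.

**(F1)** Given $\boldsymbol S$, the unreported points in different gaps are independent. Within a gap they are distributed as a sorted i.i.d. sample from the true density restricted to the gap [16, Ch. 1].

**(F2)** If $b-a=\rho$, then $V=U_b-U_a$ is $\mathrm{Beta}(\rho,M-\rho)$. Hence $\mathbb E[MV]=\rho$, $\operatorname{Var}(MV)\le\rho$ and $\mathbb E(MV-\rho)^4\le C\rho^2$. Also $\mathbb P(|MV-\rho|>t\rho)\le Ce^{-c\rho t^2}$ for $0<t\le1$.

**(F3)** For $a<b$ and finite variances [17],
$$\operatorname{corr}(Y_a,Y_b)\le\operatorname{corr}(U_a,U_b)=\sqrt{\frac{a(M-b)}{b(M-a)}}.$$
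The odds $a_i/(M-a_i)$ at least double from one anchor to the next. For anchors $a_i,a_j$ the right side is therefore at most $2^{-|i-j|/2}$.

**(F4)** Marginals of log-concave laws are log-concave, and affine functions of a log-concave vector satisfy $\|\cdot\|_{L^4}\le C\|\cdot\|_{L^2}$. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ everywhere and at least $1/(8s)$ at its mean [11].

We may assume $3k\le M$, since otherwise nothing is discarded. Adjacent zones have sizes within a factor $8$ of each other, and $\sum_i1/\ell_i\le C/k$. Let $Z_i=(Y_{a_i},Y_{a_{i+1}})$ and $\rho_i=\min(a_i,M-a_i)$. For an inner zone, $\ell_i$, $\rho_i$ and $\rho_{i+1}$ are within a factor $4$ of each other.

Now let $f=e^\varphi$ be log-concave with quantile function $Q$, and read all derivatives as right derivatives. The function $D=f\circ Q$ has $D'=\varphi'\circ Q$, so it is concave and positive on $(0,1)$. Consequently
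$$|D'(u)|\le D(u)/\min(u,1-u).\tag{1}$$
Define
$$q_i=Q(a_i/M),\qquad L_i=\frac{\rho_i}{Mf(q_i)},\qquad I_i=\Big[\frac{a_i-\rho_i/2}{M},\frac{a_{i+1}+\rho_{i+1}/2}{M}\Big].$$
For an inner zone, the length of $I_i$ and its distance to $\{0,1\}$ are both of order $\rho_i/M$. By (1), $D$ varies by a bounded factor on $I_i$. Therefore
$$f\asymp\frac{\rho_i}{ML_i}\ \text{ and }\ |\varphi'|\le\frac C{L_i}\ \text{ on }Q(I_i),\qquad L_{i+1}\asymp q_{i+1}-q_i\asymp|Q(I_i)|\asymp L_i.\tag{2}$$

A *completion rule* $K$ uses $\boldsymbol S$ to choose a density on each gap. It then replaces the unreported points by independent draws from these densities, and sorts. Let $\mathbb P_\theta$ be the law of the ordered sample and $\mathbb P_\theta K$ the law of the completed sample.

Suppose gap $j$ holds $\nu_j$ unreported points. Let $o_j$ be the oscillation on that gap of the log-ratio between the chosen density and $f_\theta$. Put
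$$B_\theta=\tfrac1{16}\sum_{j:\,\nu_j>0}\nu_jo_j^2 .$$

**Lemma 1.**

*(i) Given $\boldsymbol S$, the true and completed samples have affinity at least $e^{-B_\theta}$.*

*(ii) For any event $E$ determined by $\boldsymbol S$,*
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_\theta K)\le\mathbb P_\theta(E^c)+\sqrt{2\,\mathbb E_\theta[B_\theta\mathbb 1_E]}.$$

*(iii) For any prior, $\mathbb E\,\mathrm{TV}(\pi_{\boldsymbol y},\pi_{\boldsymbol S})\le2\int\mathrm{TV}(\mathbb P_\theta,\mathbb P_\theta K)\,d\pi(\theta)$.*

*(iv) If $R\subseteq R'$, then $\Delta(R',\mathcal M)\le2\Delta(R,\mathcal M)$.*

*Proof.* (i) Let $g$ be the log-ratio of two probability densities, with oscillation $o$, and take expectations under the denominator. Hoeffding's lemma gives $0=\log\mathbb Ee^g\le\mathbb Eg+o^2/8$. By Jensen's inequality, the affinity $\mathbb Ee^{g/2}$ is at least $e^{-o^2/16}$. Affinities multiply over independent draws and do not decrease under sorting. Now use (F1).

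(ii) Two laws with affinity $A$ satisfy $\mathrm{TV}\le\sqrt{1-A^2}$. Apply this given $\boldsymbol S$, and then Jensen's inequality.

(iii) Consider the laws of three pairs:

- $\theta$ and the true ordered sample;
- $\theta$ and the completed sample;
- a draw from $\pi_{\boldsymbol S}$ and the true ordered sample.

The left side of (iii) is the distance between the first and third laws. The integral is the distance between the first and second. In the second and third laws, the parameter has conditional law $\pi_{\boldsymbol S}$ given the sample. Their distance thus equals that of their sample marginals, which is at most the integral.

(iv) Since $\pi_{\boldsymbol S'}=\mathbb E[\pi_{\boldsymbol y}\mid\boldsymbol S']$, convexity gives $\mathbb E\,\mathrm{TV}(\pi_{\boldsymbol S'},\pi_{\boldsymbol S})\le\mathbb E\,\mathrm{TV}(\pi_{\boldsymbol y},\pi_{\boldsymbol S})$. Use the triangle inequality. ∎

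### A.2 Proof of Proposition 1

Given $\boldsymbol y$, couple $\theta$ maximally with $\theta^*\sim\pi_{\boldsymbol S}$. Then $\mathbb P(\theta\ne\theta^*)\le\Delta$. The pair $(\theta^*,\boldsymbol S)$ has the law of $(\theta,\boldsymbol S)$, and $\theta^*$ is independent of $\boldsymbol y$ given $\boldsymbol S$. Hence
$$\mathbb E\,\mathcal L(\theta,T(\boldsymbol y))+\Delta\ge\mathbb E\,\mathcal L(\theta^*,T(\boldsymbol y))\ge\inf_g\mathbb E\,\mathcal L(\theta,g(\boldsymbol S)),$$
which is (a). In (b), the difference between the two risks is
$$\mathbb E\big\|\mathbb E[\theta-\theta^*\mid\boldsymbol y]\big\|^2\le\mathbb E\|\theta-\theta^*\|^2\le\big(\Delta\,\mathbb E\|\theta-\theta^*\|^4\big)^{1/2},$$
and $\mathbb E\|\theta-\theta^*\|^4\le16\,\mathbb E\|\boldsymbol e\|^4$. ∎

### A.3 Proof of Theorem 1 under Assumption 1

*Reduction.* For a fixed rule $K$, the map $P\mapsto\mathrm{TV}(P,PK)$ is $2$-Lipschitz in total variation. Since $L^1$ is separable, the model can be approximated arbitrarily well, on $\pi$-average, by a finite subfamily. Convolving this subfamily with a narrow Gaussian changes it arbitrarily little. The convolution preserves Assumption 1, because a composition of totally positive kernels of order two has the same property [7].

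By Lemma 1(iii), it therefore suffices to treat a finite family of positive continuous densities, and to find $K$ with $\max_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_\theta K)\le C/\sqrt k$. We may assume $k\ge2048$.

*Step 1: a full-data estimator.* Let
$$b(\theta,\theta')=-N\log\int\sqrt{f_\theta f_{\theta'}}\ \ge\ NH^2(\theta,\theta').$$
For $\theta<\theta'<\theta''$, the function $\sqrt{f_\theta/f_{\theta'}}$ is nonincreasing and $\sqrt{f_{\theta''}/f_{\theta'}}$ is nondecreasing. Their covariance under $f_{\theta'}$ is thus nonpositive, which says that
$$b(\theta,\theta'')\ge b(\theta,\theta')+b(\theta',\theta'').\tag{3}$$

Split $\Theta$ greedily into consecutive cells $[t_j,s_j]$ with $b(t_j,s_j)<1\le b(t_j,t_{j+1})$. Let $\tilde\theta(\boldsymbol y)$ be the smallest maximizer of the likelihood among the cell endpoints.

Suppose that $\theta$ lies in cell $j$, and let $\tau$ be an endpoint of cell $j+l$, with $l\ge1$. By (3), $b(s_j,\tau)\ge l-1$. The event $\tilde\theta=\tau$ implies the increasing event $\prod_tf_\tau(y_t)/f_{s_j}(y_t)\ge1$. Assumption 1 implies stochastic ordering, so this event is at most as likely under $\theta$ as under $s_j$. Markov's inequality for the square root of the product then gives
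$$\mathbb P_\theta(\tilde\theta=\tau)\le e^{-b(s_j,\tau)} .$$
The triangle inequality gives $NH^2(\theta,\tau)\le2+2b(s_j,\tau)$. Cells to the left are treated in the same way, with $t_j$ in place of $s_j$. Summing over endpoints,
$$\mathbb E_\theta\,e^{NH^2(\theta,\tilde\theta)/4}\le e^{1/4}+4e^{1/2}\sum_{l\ge1}e^{-(l-1)/2}<19.\tag{4}$$

*Step 2: the information in the gaps.* Let $p_i(\theta)=\int_{Z_i}f_\theta$. Call $\theta$ *compatible* with $\boldsymbol S$ if $\ell_i/(2M)\le p_i(\theta)\le2\ell_i/M$ for all $i$. By (F2) and Chebyshev's inequality, the true parameter is incompatible with probability at most $\sum_i4/\ell_i\le C/k$.

Let $\theta$ and $\theta'$ both be compatible, and put $\lambda_i=\log(p_i(\theta')/p_i(\theta))$. Then
$$\sum_i\frac{\ell_i}{2M}\,\frac{\lambda_i^2}{4}\le\sum_i\Big(\sqrt{p_i(\theta)}-\sqrt{p_i(\theta')}\Big)^2\le2H^2(\theta,\theta'),$$
so $\sum_i\ell_i\lambda_i^2\le32NH^2(\theta,\theta')$.

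The function $\log(f_{\theta'}/f_\theta)$ is monotone, so on an inner zone $Z_i$ it lies between $\lambda_{i-1}$ and $\lambda_{i+1}$. Its oscillations on the gaps of $Z_i$ therefore add up to at most $|\lambda_{i-1}|+|\lambda_{i+1}|$. Each of these gaps holds at most $\ell_i/k$ unreported points. If the gaps are filled from $f_{\theta'}$, it follows that
$$B_\theta\le\frac1{16k}\sum_{i=1}^{p-1}\ell_i\big(|\lambda_{i-1}|+|\lambda_{i+1}|\big)^2\le\frac{64}{k}\,NH^2(\theta,\theta').\tag{5}$$

*Step 3: an estimator based on $\boldsymbol S$.* For each $\theta'$, use the conditional law in (F1) to define
$$W_{\theta'}(\boldsymbol S)=\mathbb E_{\theta'}\big[e^{NH^2(\theta',\tilde\theta)/4}\mid\boldsymbol S\big]\ge1 .$$
Let $\hat\theta$ minimize $W_{\theta'}(\boldsymbol S)$ over the compatible $\theta'$, with an arbitrary choice if there are none. Let $K$ fill the gaps from $f_{\hat\theta}$.

Let $E$ be the event that the true $\theta$ is compatible. Fix $\boldsymbol S$ in $E$ and put $x=NH^2(\theta,\hat\theta)$. For every sample,
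$$NH^2(\theta,\tilde\theta)+NH^2(\hat\theta,\tilde\theta)\ge x/2 .$$
Divide by $8$, exponentiate, and integrate against the geometric mean of the two conditional laws given $\boldsymbol S$. Lemma 1(i), (5) and the Cauchy–Schwarz inequality give
$$e^{x/16}e^{-64x/k}\le\sqrt{W_\theta W_{\hat\theta}}\le W_\theta .$$
Since $k\ge2048$, this yields $x\le32\log W_\theta$. By (4) and Jensen's inequality, $\mathbb E_\theta[x\mathbb 1_E]\le32\log19$. Then (5) gives $\mathbb E_\theta[B_\theta\mathbb 1_E]\le C/k$, and Lemma 1(ii) finishes the proof. ∎

### A.4 Proof of Theorem 1 under Assumption 2

Let $q_i$ and $L_i$ refer to the noise density $f=e^\varphi$. Let $(\hat\mu,\hat\sigma)$ minimize
$$\sum_{i=1}^p\rho_i(Y_{a_i}-\mu-\sigma q_i)^2/L_i^2$$
over $\mathbb R^2$. Fill each gap from the density of $\hat\mu+\hat\sigma e$, or uniformly if $\hat\sigma\le0$ or this density gives the gap no mass. The rule is affine equivariant, so we may take the true $(\mu,\sigma)$ to be $(0,1)$.

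Define
$$\xi_i=\frac{MU_{a_i}-a_i}{\sqrt{\rho_i}},\qquad\zeta_i=\frac{\sqrt{\rho_i}\,(Y_{a_i}-q_i)}{L_i}.$$
By (F2), the event $E_1=\{|\xi_i|\le\sqrt{\rho_i}/4\text{ for all }i\}$ fails with probability at most $C/k$. We have $Y_{a_i}-q_i=\int_{a_i/M}^{U_{a_i}}du/D(u)$, so (1) gives $|\zeta_i-\xi_i|\le C\xi_i^2/\sqrt{\rho_i}$ on $E_1$.

Put $A(x)=\hat\mu+(\hat\sigma-1)x$ and $\hat\zeta_i=\sqrt{\rho_i}A(q_i)/L_i$. Then $\hat{\boldsymbol\zeta}$ is the orthogonal projection of $\boldsymbol\zeta$ onto a fixed plane. By (F2) and (F3), $\boldsymbol\xi$ is centred and its covariance matrix has norm at most $C$. Hence
$$\mathbb E\big[\|\hat{\boldsymbol\zeta}\|^2\mathbb 1_{E_1}\big]\le C+C\sum_i\mathbb E\xi_i^4/\rho_i\le C.\tag{6}$$
For a small universal $c_0$, the event $E=E_1\cap\{\|\hat{\boldsymbol\zeta}\|\le c_0\sqrt k\}$ therefore fails with probability at most $C/k$.

Work on $E$, fix an inner zone, and put $t_i=(|\hat\zeta_i|+|\hat\zeta_{i+1}|)/\sqrt{\rho_i}\le2c_0$. Since $A$ is affine, (2) gives $|\hat\sigma-1|\le Ct_i$, and $|A|\le Ct_iL_i$ on $Q(I_i)$. So for $x\in Z_i$, the point $\tilde x=(x-\hat\mu)/\hat\sigma$ is within $w=Ct_iL_i$ of $x$.

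The zone $Z_i$ lies at distance at least $cL_i$ from the ends of $Q(I_i)$. If $c_0$ is small, its $w$-neighbourhood is contained in $Q(I_i)$. The log-ratio $g(x)=\varphi(\tilde x)-\varphi(x)$ then satisfies
$$\int_{Z_i}|g'|\le Ct_i+\int_{Z_i}\big(\varphi'(x-w)-\varphi'(x+w)\big)dx\le Ct_i+4w\,\frac{C}{L_i}\le Ct_i .$$
Therefore $B_\theta\le C\sum_i(\ell_i/k)t_i^2\le C\|\hat{\boldsymbol\zeta}\|^2/k$. Combine (6) with Lemma 1(ii) and (iii). ∎

### A.5 Proof of Theorem 2

Let the true density be $f=e^\varphi$. Let $E$ be the event that $|MU_r-r|\le\ell_i^{2/3}/8$ for every inner zone $i$ and every rank $r$ in it. By (F2),
$$\mathbb P(E^c)\le C\sum_i\ell_ie^{-c\ell_i^{1/3}}\le C/k.$$
On $E$ we have $Z_i\subseteq Q(I_i)$ and $|Z_i|\asymp L_i$.

Fix an inner zone, of size $\ell$ and with $\kappa$ gaps. Since $k\ge M^{1/3}$, we have $\ell^{1/3}\le\kappa\le\ell$. Each gap has rank length between $\ell/(2\kappa)$ and $2\ell/\kappa$.

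Rescale $Z_i$ to unit length, which uses only $\boldsymbol S$. Let $x_0<\dots<x_\kappa$ be the reported points and $r_0<\dots<r_\kappa$ their ranks. Let $\psi$ be the slope of the log-density in the new units. It is nonincreasing. On $E$, (2) shows that $|\psi|\le C_0$ on the zone, and that a subinterval of probability $V$ has length of order $MV/\ell$.

*Step 1: estimating a slope.* For $s=0,1,\dots$, put
$$h_s=2^s\lceil\kappa\ell^{-1/3}\rceil,\qquad\tau_s=2^{-5s/4}.$$
A run of $h_s$ gaps has rank length between $2^{s-1}\ell^{2/3}$ and $2^{s+2}\ell^{2/3}$. For two adjacent runs $(x,x')$ and $(x',x'')$, define
$$\Phi(\beta)=\log\int_{x'}^{x''}e^{\beta t}dt-\log\int_x^{x'}e^{\beta t}dt.$$
The derivative $\Phi'$ is the difference of the two tilted means. One of these means is at least half a run away from $x'$, so $\Phi'\ge\frac12\min(x'-x,x''-x')$.

Let $\Phi(\beta^*)$ equal the log-ratio of the true probabilities of the two runs. Let $\Phi(\hat\beta)$ equal the log-ratio of their rank lengths, so that $\hat\beta$ depends only on $\boldsymbol S$. Comparing $f$ with the exponentials through $(x',f(x'))$ shows that $\beta^*$ lies between the infimum and the supremum of $\psi$ on $(x,x'')$.

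Let $\delta_1,\delta_2$ be the relative deviations of the two probabilities from their means. On $E$ they are at most $1/2$ in absolute value, and both runs have length at least $c2^s\ell^{-1/3}$. Hence
$$|\hat\beta-\beta^*|\le C2^{-s}\ell^{1/3}(|\delta_1|+|\delta_2|),$$
and (F2) gives
$$\mathbb P\big(E,\ |\hat\beta-\beta^*|>\tau_s\big)\le C\exp(-c2^{s/2}).\tag{7}$$

*Step 2: the completion rule.* Level $s$ is *admissible* for gap $j=(x_{j-1},x_j)$ if $2h_s\le\min(j-1,\kappa-j)$. For such a level, compute $\hat\beta^-_s$ from the two runs immediately to the left of the gap, and $\hat\beta^+_s$ from the two immediately to its right.

Take the largest admissible $s$ with $\hat\beta^-_s-\hat\beta^+_s\le3\tau_s$, and let $\hat\psi_j$ be $\hat\beta_s^+$ clipped to $[-C_0,C_0]$. If there is no such level, put $\hat\psi_j=0$. Fill the gap from the density proportional to $e^{\hat\psi_jx}$. Let $\epsilon_j$ be the supremum of $|\psi-\hat\psi_j|$ on the gap. On $E$ we have $\epsilon_j\le2C_0$.

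*Step 3: counting the difficult gaps.* On $E$, gap $j$ and its four runs at level $s$ occupy probability levels in the deterministic interval
$$I_{j,s}=\{u\in I_i:\ |Mu-r_j|\le13\cdot2^s\ell^{2/3}\}.$$
The oscillation of $\psi$ over them is thus at most $\omega_{j,s}$, defined as $CL_i$ times the oscillation of $D'$ on $I_{j,s}$. By (2), $L_iD'$ is monotone with total variation at most $C$ on $I_i$. For fixed $s$, each point lies in at most $Ch_s$ of the intervals $I_{j,s}$. Hence $\sum_j\omega_{j,s}\le Ch_s$.

Let $s_j$ be the smallest level that is inadmissible for $j$ or has $\omega_{j,s}>\tau_s$. It is deterministic. At most $4h_s$ gaps are inadmissible at level $s$, so at most $Ch_s/\tau_s$ gaps have $s_j=s$. Therefore
$$\sum_j\tau_{s_j}^2\le C\sum_sh_s\tau_s\le C\kappa\ell^{-1/3}.\tag{8}$$

*Step 4: the error in a gap.* Let $s_j\ge1$. Suppose that $E$ holds, and that both estimates have $|\hat\beta-\beta^*|\le\tau_s$ at every admissible level $s\ge s_j-1$. Then level $s_j-1$ passes the test in Step 2, so the selected level $s$ is at least $s_j-1$.

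Monotonicity gives $\hat\beta_s^+-\tau_s\le\psi\le\hat\beta^-_s+\tau_s$ on the gap. Hence $\epsilon_j\le4\tau_s\le4\tau_{s_j-1}$. By (7), the exceptional part of $E$ has probability at most $C\tau_{s_j}^4$. Thus
$$\mathbb E[\epsilon_j^4\mathbb 1_E]\le C\tau_{s_j}^4,$$
and this also holds when $s_j=0$.

*Step 5: summation.* We have $o_j\le\epsilon_j(x_j-x_{j-1})$ and $\nu_j\le\ell/\kappa$. By (F2), $\mathbb E[(x_j-x_{j-1})^4\mathbb 1_E]\le C\kappa^{-4}$. By the Cauchy–Schwarz inequality and (8), the contribution of the zone to $\mathbb E[B_\theta\mathbb 1_E]$ is at most
$$C\frac{\ell}{\kappa^3}\sum_j\tau_{s_j}^2\le C\frac{\ell^{2/3}}{\kappa^2}\le C\frac{M^{2/3}}{k^2}\Big(\frac\ell M\Big)^{1/6}.$$
The sum over zones is at most $CM^{2/3}/k^2$. Lemma 1(ii) and (iii) finish the proof. ∎

### A.6 Proof of Theorem 3

Each lower bound uses two densities $f_0,f_1$ with a common support, and the uniform prior on them. Put $g=\log(f_1/f_0)$.

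Enlarge $R$ to a design $R'$, and draw its order statistics under $f_0$. Given these, draw the unreported points twice, independently and unsorted, as in (F1). Call the two copies $(\xi_i)$ and $(\xi_i')$.

**Lemma 2.** *Suppose that $|g|\le1$, $N\mathbb E_0g^2\le C_1$, and*
$$\mathbb P\Big(\sum_i\big(g(\xi_i)-g(\xi'_i)\big)^2\ge\eta^2\Big)\ge\alpha>0 .$$
*Then $\Delta(R,\{f_0,f_1\})\ge c'\eta$, where $c'>0$ depends only on $C_1$ and $\alpha$.*

*Proof.* Let $\Lambda,\Lambda'$ be the log-likelihood ratios of the two complete samples. Given their absolute values, the differences $g(\xi_i)-g(\xi_i')$ have independent fair signs. The Paley–Zygmund inequality gives $\mathbb P(|\Lambda-\Lambda'|\ge\eta/2)\ge3\alpha/16$.

Since $\mathbb E_0e^g=1$ and $|g|\le1$, we have $|\mathbb E_0g|\le\mathbb E_0g^2$. So $\mathbb E_0\Lambda^2\le C_1+C_1^2$, and there is $T=T(C_1,\alpha)$ with $\mathbb P(|\Lambda|>T)\le\alpha/32$. With probability at least $\alpha/8$, both $\Lambda$ and $\Lambda'$ lie in $[-T,T]$ and differ by at least $\eta/2$.

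The posterior probability of $f_1$ is $\varsigma(\Lambda)$, where $\varsigma(t)=1/(1+e^{-t})$. The two samples share $\boldsymbol S$, so
$$\Delta\ge\tfrac12\mathbb E_0|\varsigma(\Lambda)-\pi_{\boldsymbol S}(f_1)|\ge\tfrac14\mathbb E|\varsigma(\Lambda)-\varsigma(\Lambda')|\ge\frac{\alpha\,\varsigma'(T)}{64}\,\eta .\qquad∎$$

We need one more estimate. By (F2) and the Paley–Zygmund inequality, a gap has at least half its expected $f_0$-mass with probability at least $1/8$. Two independent uniform points in an interval are at least half its length apart with probability $1/4$. Hence a pair in a gap of rank length at least $\gamma$ satisfies
$$\mathbb P\big(|F_0(\xi_i)-F_0(\xi_i')|\ge\gamma/(4M)\big)\ge1/32.\tag{9}$$
All limits below are uniform in $R$.

*Part (a).* Consider the rank intervals $[r,2r]$, where $r$ is a power of two between $N^{3/4}$ and $N/4$. One of them has $n'\le\min(n,Cn/\log N)$ reported ranks in its interior. It contains ranks $a<b$, with no reported rank strictly between them, such that $\gamma=b-a\ge r/(n'+1)$. Since $n\le N^{1/3}$, we have $\gamma/\sqrt r\to\infty$.

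Put $R'=R\cup\{a,b\}$, $u=(a+b)/(2M)$ and $t=r^{-1/2}$. Let
$$f_0(x)=u(1-u)\min\{e^{(1-u)x},e^{-ux}\},\qquad f_1(x)=f_0(x-t).$$
These are shifts of a log-concave density, so Assumptions 1 and 2 hold. We have $F_0(0)=u$ and $F_0(t)-u\le ut=o(\gamma/M)$. The function $g$ is monotone, equals $-(1-u)t$ for $x\le0$, and equals $ut$ for $x\ge t$. Thus $N\mathbb E_0g^2\le3Nut^2\le6$.

By (F2), with probability tending to one, $U_a$ and $U_b$ are within $\gamma/(10M)$ of their means. In that case each point of this gap falls below $0$ with probability at least $1/4$, and above $t$ with probability at least $1/4$. So each of the $\gamma-1$ pairs independently has $|g(\xi_i)-g(\xi'_i)|=t$ with probability at least $1/8$. Lemma 2 applies with
$$\eta^2=\frac{\gamma t^2}{16}\ge\frac1{16(n'+1)},$$
which proves (a).

*Part (b).* The rank interval $[M/4,3M/4]$ contains at least $N^{1/3}/3$ nonoverlapping windows of length $W=\lfloor N^{2/3}\rfloor$. One of them has $n'\le3nN^{-1/3}$ reported ranks in its interior. Add its endpoints to $R$, and let $Mu$ be its midpoint.

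Put $w=20N^{-1/3}$ and define the density $f_0$ by
$$(\log f_0)'(x)=-\beta-\max\{-1,\min(1,x/w)\},\qquad|\beta|\le3/4.$$
As $w\to0$, we have $F_0(0)\to(1+\beta)/2$ and $f_0(0)\to(1-\beta^2)/2$, uniformly in $\beta$. For large $N$ we can therefore choose $\beta$ with $F_0(0)=u$. Moreover $f_0\le1$ everywhere and $f_0\ge1/5$ on $[-w,w]$. By (F2), all the order statistics of the window lie in $[-w/2,w/2]$ with probability tending to one.

Fix a smooth function $\chi$ supported in $[-1,1]$, with $|\chi''|\le1$ and $\chi(x)=c_1x$ on $[-1/2,1/2]$, where $c_1>0$. The density $f_1\propto f_0\,e^{w\chi(x/w)}$ is log-concave. Its normalizing constant is $1+O(w^2)$, so $|g|\le1$ and $N\mathbb E_0g^2\le CNw^3\le C$. On $[-w/2,w/2]$, $g$ has slope $c_1$.

Put $\gamma=W/(2(n'+1))$, which is at least $2$ when $n\le cN$. The gaps of the window with rank length at least $\gamma$ cover at least half of it. They therefore hold at least $W/4$ unreported points. By (9), with probability at least $1/64$, at least a fraction $1/64$ of these pairs have $|\xi_i-\xi_i'|\ge\gamma/(4M)$. Lemma 2 applies with
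$$\eta^2=cW\gamma^2/M^2\asymp(n'+1)^{-2},$$
which proves (b).

*Part (c).* Take $R'=R$ and $u\in(0,1-2/M)$. Let $f_0$ have heights $3,2,1$ on three adjacent intervals of probabilities $u$, $2/M$ and $1-u-2/M$. To obtain $f_1$, change the height to $3$ on the left half of the middle interval and to $1$ on its right half. Both densities are unimodal. We have $0.4\le|g|\le1$ on the middle interval and $g=0$ elsewhere, so $N\mathbb E_0g^2\le2$.

Let $X_u$ count the pairs with $F_0(\xi_i)$ inside $(u,u+2/M)$ and $F_0(\xi'_i)$ outside it. The joint law of these transformed points does not depend on $u$. Since $X_u$ is bounded by a $\mathrm{Binomial}(N,2/M)$ variable, $\mathbb EX_u^2\le6$.

There are at least $N/2$ pairs, and (9) holds for each with $\gamma=2$. A pair at distance at least $1/(2M)$ is counted for a set of $u$ of measure at least $1/(2M)$. Allowing for the two ends of the range of $u$,
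$$\int_0^{1-2/M}\mathbb EX_u\,du\ge\frac{N}{128M}-\frac8M\ge c .$$
For some $u$, therefore, $\mathbb P(X_u\ge1)\ge(\mathbb EX_u)^2/\mathbb EX_u^2\ge c$. Lemma 2 applies with $\eta=0.4$. ∎

### A.7 Proof of Theorem 4

Here $k=1$ and $v_N^{-1}=\sum_{i=1}^p\rho_i/L_i^2$. The joint density of $\theta$ and the ordered sample is log-concave. By (F4), so are the law of $(\theta,\boldsymbol S)$ and the law of each order statistic of the noise.

*Step 1: a good affine predictor.* Take $\theta=0$. By (F2) and (F4), the density of $U_{a_i}$ at $a_i/M$ is at least $cM/\sqrt{\rho_i}$. The density of $Y_{a_i}$ at $q_i$ is then at least $c\sqrt{\rho_i}/L_i$. By (F4) again, $\operatorname{Var}Y_{a_i}\le CL_i^2/\rho_i$.

The positive weights $w_i=v_N\rho_i/L_i^2$ sum to one, and (F3) gives
$$\operatorname{Var}\sum_iw_iY_{a_i}\le C\sum_iw_i^2L_i^2/\rho_i=Cv_N .$$
After a constant is subtracted, this combination is unbiased for every $\theta$. The constant predictor $\mathbb E\theta$ is also affine. So the best affine predictor has risk $\mathcal R_{\rm aff}\le C\min\{v_N,\operatorname{Var}\theta\}$.

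*Step 2: a lower bound for all estimators.* Let $t=\min\{c_0\sqrt{v_N},\frac12\sqrt{\operatorname{Var}\theta}\}$ with $c_0$ small. Then $t\le c_0L_i$ for all $i$. By (2), $|\varphi(x-t)-\varphi(x)|\le Ct/L_i$ on $[q_i,q_{i+1}]$.

Outside $[q_1,q_p]$, the density $f$ has mass $2/M$, and $f(\cdot-t)$ has mass at most $(2+Cc_0)/M$. Hence
$$2H^2(f,f(\cdot-t))\le\frac{4+Cc_0}{M}+C\sum_i\frac{\rho_it^2}{ML_i^2}\le\frac5M .$$
The $N$-sample laws under $\theta$ and $\theta+t$ thus have affinity at least $(1-2.5/M)^N\ge c$. Their total variation distance is at most $1-c$. For any estimator, the mean squared errors at $\theta$ and $\theta+t$ therefore sum to at least $ct^2$.

The prior density is unimodal, so (F4) gives
$$\int\min\{\pi(\theta),\pi(\theta+t)\}\,d\theta\ge1-t\sup\pi\ge\tfrac12 .$$
Integrating the two-point bound yields $\mathcal R^*\ge ct^2$. With Step 1, this gives $\mathcal R^*\asymp\mathcal R_{\rm aff}\asymp\min\{v_N,\operatorname{Var}\theta\}$.

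*Step 3: training.* This is the usual random-design analysis of least squares; see, e.g., [12]. Transform $(1,\boldsymbol S)$ linearly into $\boldsymbol z\in\mathbb R^{p+1}$ with $\mathbb E\boldsymbol z\boldsymbol z^\top=\boldsymbol I$. Let $\epsilon$ be the residual of the best affine predictor. Then $\mathbb E[\epsilon\boldsymbol z]=0$, and (F4) gives $\mathbb E\|\epsilon\boldsymbol z\|^2\le Cp\,\mathcal R_{\rm aff}$.

By Markov's inequality, with probability at least $1-\delta/2$, the training average of $\epsilon\boldsymbol z$ has squared norm at most $Cp\,\mathcal R_{\rm aff}/(m\delta)$.

Oliveira [14, Theorem 1.1] proved the following under the $L^4$–$L^2$ bound in (F4). If $m\ge C(p+\log(2/\delta))$, the training average of $\boldsymbol z\boldsymbol z^\top$ is at least $\frac12\boldsymbol I$ with probability at least $1-\delta/2$.

On both events, the least-squares fit has risk at most
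$$\mathcal R_{\rm aff}\Big(1+\frac{Cp}{m\delta}\Big)\le2\mathcal R_{\rm aff}\le C\mathcal R^*.\qquad∎$$
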